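# Round-Optimal Grassmannian Averaging with Implicit Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of communication are needed to average points on a Grassmannian manifold. Each of $M$ agents holds a $K$-dimensional subspace of $\mathbb R^N$, and in one round the agents may sum an array of $BNK$ numbers. For $B=1$ this is the cost of one step of Chebyshev iteration, which takes order $\log(1/\varepsilon)$ steps to reach accuracy $\varepsilon$. We prove that for fixed spectral bands, in high dimension and with sufficiently many agents, the optimal number of rounds is
$$(4+o(1))\,\frac{\log(1/\varepsilon)}{\log(B^3N/K)}+O(1).$$
In particular, if $K\le N^{1-c}$, any inverse-polynomial accuracy is attainable in a constant number of rounds without enlarging the arrays. The upper bound comes from a new algorithm, Implicit Grassmannian Averaging (IGrAv), which uses a preconditioner far too large to be communicated. The lower bound holds for all randomized protocols, with arbitrary messages and unlimited local computation. Both bounds extend to decentralized networks.

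## 1 Introduction

Averages of subspaces arise in manifold consensus (Sarlette & Sepulchre, 2009) and in distributed Principal Component Analysis (PCA) (Fan et al., 2019). A standard choice is the induced arithmetic mean (IAM), the leading eigenspace of the mean of the corresponding projection matrices. When the subspaces belong to different machines, a principal cost of computing the IAM is the number of times the machines must communicate.

Ancelin et al. (2024) ask how to compute the IAM as efficiently as possible with messages of size $O(NK)$. Their RGrAv algorithms apply a polynomial filter to the mean projection matrix, and they identify the optimal filter for a spectrum confined to two bands. The resulting contraction per round depends on the bands and not on $N$. Their theorem leaves open whether a message of this size has a better use than advancing a polynomial by one degree.

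We show that it does, and we find the best possible rate. For fixed bands, IGrAv spends five rounds on sketching and then reduces the error by a factor of $(K/N)^{1/4}$ per round, up to logarithms. We prove that no protocol achieves a larger exponent. We also determine the dependence on the message size and on the bands. When the bands are well separated, the power method has nearly the optimal rate precisely when the lower band lies below about $\sqrt{K/(BN)}$.

## 2 Related Work

Iterative methods for decentralized PCA include DeEPCA (Ye & Zhang, 2021) and the accelerated method of Aguié et al. (2026). As with RGrAv, their guarantees require order $\log(1/\varepsilon)$ iterations for a fixed eigengap. Adaptive Krylov methods can exploit a spectrum with few large eigenvalues (Axelsson & Lindskog, 1986), but those guarantees do not improve as the dimension grows.

Sketching gives PCA protocols with few rounds, at a communication cost polynomial in $1/\varepsilon$. Our use of two-sided sketches follows Boutsidis et al. (2016). Sketches are also widely used as preconditioners (Pilanci & Wainwright, 2016; Frangella et al., 2023). The closest algorithmic work is that of Dereziński et al. (2025), who use further levels of sketching to apply a Nyström preconditioner without inverting it explicitly. Their objective is running time. Our telescoping sum is in the spirit of multilevel Monte Carlo (Giles, 2008), and our iteration adds a correction term to the fixed-point scheme of Stewart (1973).

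Lower bounds on rounds are known for algorithms that obey a span restriction (Arjevani & Shamir, 2015; Scaman et al., 2017), use matrix–vector products (Simchowitz et al., 2018), or take linear measurements (Kacham & Woodruff, 2023). We borrow the idea of dividing a chain between two parties from the first of these works. Our proof also uses the round-by-round analysis of pointer chasing (Nisan & Wigderson, 1993), robust linear independence (Marsden et al., 2022), and a network simulation of the kind used by Nanongkai et al. (2011). The sharp exponent comes from a chain whose blocks alternate between two very different dimensions.

## 3 Background

### 3.1 Averaging Subspaces

Let $\mathrm{St}(N,K)$ be the set of $N\times K$ matrices with orthonormal columns. Agent $m$ holds $U_m\in\mathrm{St}(N,K)$, and
$$\bar P:=\frac1M\sum_{m=1}^M U_mU_m^\top .$$
Given $0<\alpha<\beta<1$, the input is *dual-banded* if $\lambda_{K+1}(\bar P)\le\alpha$ and $\lambda_K(\bar P)\ge\beta$. Its IAM is the span of the leading eigenvectors $V\in\mathrm{St}(N,K)$.

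The error of an estimate $\hat U\in\mathrm{St}(N,K)$ is $\|\hat U\hat U^\top-VV^\top\|$, the sine of the largest principal angle. Unmarked matrix norms are spectral norms, $\log$ has base two, and $C$ denotes an absolute constant that may change between occurrences. For a projection $\Pi$ we write $\Pi^\perp=I-\Pi$.

### 3.2 Averaging Subspaces with Limited Communication

Fix an integer $B\ge1$ and a word length $w$, and put $W:=BNK$. In one *round*, each agent submits $W$ integers modulo $2^w$, and all agents learn the entrywise sum. A submission may be any measurable function of the agent's input, the previous sums, and shared randomness. Local computation is exact and unrestricted.

A protocol *has error $\varepsilon$* if, on every dual-banded input, with probability at least $2/3$ all agents output estimates of error at most $\varepsilon$.

If $X$ and $Y$ are known to all agents and $X^\top\bar PY$ has at most $W$ entries, one round computes this matrix up to rounding. We call this a *measurement*. IGrAv communicates only through measurements.

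In the decentralized version, the agents are the vertices of a known connected graph. In one *step*, each agent may send $Ww$ bits to each neighbor.

### 3.3 Polynomial Filters

After $r$ rounds, the power method and RGrAv have formed $f(\bar P)X$, where $X$ is an $N\times K$ starting matrix and $f$ has degree $r$. The power method contracts the error by $\alpha/\beta$ per round. The optimal filter of Ancelin et al. (2024) improves this asymptotically to
$$\frac{\sqrt\beta-\sqrt{\beta-\alpha}}{\sqrt\beta+\sqrt{\beta-\alpha}} .$$

## 4 Methods

### 4.1 Motivation

Since $\operatorname{tr}\bar P=K$, we have $\lambda_j(\bar P)\le K/j$. This singles out two scales,
$$a:=\min\{\alpha,1/B\},\qquad \delta:=\frac K{\sqrt W}=\sqrt{\frac K{BN}} .$$
A message can hold $BK$ vectors, and removing that many leading eigenvectors leaves a matrix of norm at most $a$. A message can also hold the *Gram matrix* of $\sqrt W$ vectors, and removing that many leaves norm at most about $\delta$.

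IGrAv works with order $\sqrt W$ vectors through their inner products, without any agent learning them. It gains a factor of about $a\delta$ every two rounds. For fixed bands, $a\delta$ has order $(B^3N/K)^{-1/2}$, and our main result says that this rate is optimal.

**Theorem 1.** *Fix $0<\alpha<\beta<1$ and $c>0$. Let $N\to\infty$, with $\varepsilon\in(0,1/2)$ and the other parameters depending on $N$ so that*
$$BK\le N^{1-c},\qquad M\ge BN^{c},\qquad C_0\log(NM/\varepsilon)\le w\le N^{o(1)},$$
*where $C_0$ is an absolute constant. Put $\chi:=\log(1/\varepsilon)/\log(B^3N/K)$.*

1. *The least number of rounds of a protocol with error $\varepsilon$ is $(4+o(1))\chi+O(1)$.*
2. *Let $2\le D\le N^{o(1)}$. On every graph of radius $D$, error $\varepsilon$ is attainable in $(8+o(1))D\chi+O(D)$ steps. On some tree of radius $D$, it requires $(8-o(1))(D-1)\chi-O(D)$ steps.*

Some condition on $M$ is necessary, since $\lceil M/B\rceil$ rounds suffice to publish all the inputs. Theorem 1 follows from two nonasymptotic bounds, in which the bands need not be fixed.

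**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Suppose that $BK\le N/2$ and*
$$\Delta:=C_1\delta\log^{3/2}(N/K)\le(\beta-\alpha)/100 .$$
*For $r\ge6$, $\varepsilon\in(0,1)$ and $w\ge C_1\log(NM/\varepsilon)$, IGrAv uses at most $r$ rounds and has error*
$$\theta^{\lfloor r/2\rfloor-2}+\varepsilon,\qquad \theta:=\frac{7(a+4\Delta)\Delta}{\beta(\beta-\alpha)} .$$

**Theorem 3.** *There is an absolute constant $C_2$ with the following property. Put $t:=\lfloor r/2\rfloor+1$ and $\xi:=C_2tw$. Suppose that*
$$N\ge4\xi^{18}BK,\qquad M\ge\xi^7/a,\qquad \alpha\ge6K/N,\qquad \beta\le1-1/w .$$
*Then no protocol with $r$ rounds has error*
$$\left(\theta_\star/\xi^{16}\right)^{t},\qquad \theta_\star:=\frac{\min\{\alpha,1/B\}\,\min\{\alpha,\delta\}}{\beta^2}.$$

The proofs are in Appendix B.

### 4.2 The IGrAv Algorithm

For conditioning we work with $P:=\bar P+(K/N)I$, which has the same eigenvectors as $\bar P$. Let $H:=P^{1/2}$. No agent knows $H$, but the agents can refer to a vector $Hf$ by storing $f$. They can take linear combinations of such vectors. They can also take inner products and apply $P$ by measurements, because
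$$(Hf)^\top(Hf')=f^\top Pf',\qquad P(Hf)=H(Pf).$$

The first five rounds (Algorithm 2 in Appendix A) produce a surrogate
$$\tilde P=\sum_l\mu_l(Hf_l)(Hf_l)^\top .$$
Here the $Hf_l$ are orthonormal, and the $f_l$ and $\mu_1\ge\mu_2\ge\cdots$ are known to all agents. The error $E:=P-\tilde P$ satisfies $\|E\|\le\Delta$ and $\|\tilde PE\|\le(a+4\Delta)\Delta$. The remaining rounds use $\tilde P$ to precondition the invariant subspace equation. The agents do not need to know $\alpha$ or $\beta$.

> **Algorithm 1: IGrAv (Implicit Grassmannian Averaging)**
>
> **Input:** $B$, $r\ge6$, $\{U_m\}_{m=1}^M$. **Output:** an estimate of the IAM.
>
> Run Algorithm 2 and set $A_0=[f_1,\dots,f_K]$. For $i=0,1,\dots$:
>
> 1. Measure $PA_i$. If $i=\lfloor r/2\rfloor-3$, return its column span.
> 2. Set $A_i'=PA_i-A_i(PA_0)^\top(PA_i)$ and measure $PA_i'$.
> 3. Form $A_{i+1}$ by adding to the $k$th column of $A_i$ the vector
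> $$\frac y{\mu_k}+\frac1{\mu_k^2}\Big(Py-A_0(PA_0)^\top Py+\sum_{l>K}\frac{\mu_l^2\,f_l^\top Py}{\mu_k-\mu_l}\,f_l\Big),$$
> where $y$ is the $k$th column of $A_i'$.

## 5 Discussion

Suppose $\alpha\le\beta/2$. If $\alpha\ge100\Delta$, then Theorem 2 applies and $\theta\le C\theta_\star\log^3(N/K)$. If $\alpha<100\Delta$, then two rounds of the power method contract by $(\alpha/\beta)^2\le C\theta_\star\log^3(N/K)$. Thus, in the range of Theorem 3, $\theta_\star$ is the optimal contraction per two rounds, up to a factor polynomial in $r$, $w$ and $\log N$.

These results concern communication in high dimension. We have not optimized constants or run experiments, and we claim no advantage when $N/K$ is small. IGrAv takes polynomial time but needs more local memory and computation than RGrAv. Its decentralized version sums along a spanning tree, and we do not analyze a version based on approximate consensus.

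## A Additional Algorithms

Let $d_j=2^{j+1}K$ for $1\le j\le J$, where $J$ is maximal with $d_J\le\sqrt W/8$. Let $s_j=\lfloor W/(Jd_j)\rfloor$. Under the hypotheses of Theorem 2,
$$1\le J\le\log(N/K),\qquad K/d_J\le16\delta,\qquad s_j\ge W/(2Jd_j).$$

Using shared randomness, draw $\Omega\in\mathrm{St}(N,d_J)$ by applying Gram–Schmidt to a Gaussian matrix. Independently draw $S_j\in\mathbb R^{s_j\times N}$ with i.i.d. $\mathcal N(0,1/s_j)$ entries. Let $\Omega_j$ be the first $d_j$ columns of $\Omega$, let $\Pi_j$ project onto the range of $H\Omega_j$, and put $\Pi_0=0$. Define
$$\hat P_j:=HS_j^\top S_jH,\qquad P_0:=\sum_{j=1}^J\Big(\Pi_{j-1}^\perp\hat P_j\Pi_{j-1}^\perp-\Pi_j^\perp\hat P_j\Pi_j^\perp\Big).\tag{1}$$
The first levels involve few directions and receive large sketches. Later levels receive smaller sketches, which suffice because they act on a smaller part of the spectrum.

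> **Algorithm 2: Surrogate**
>
> **Output:** the nonzero eigenpairs $(\mu_l,Hf_l)$ of $\tilde P$, stored as $(\mu_l,f_l)$.
>
> 1. Measure $\Omega^\top P\Omega$. Multiply $\Omega$ by the inverse of the upper Cholesky factor to obtain $F$ with $F^\top PF=I$. Split $F=[F_1,\dots,F_J]$ so that $F_{\le j}:=[F_1,\dots,F_j]$ has $d_j$ columns.
> 2. Measure $S_jPF_j$ for all $j$. Set $Y_j=S_j^\top S_jPF_j$ and $Y=[Y_1,\dots,Y_J]$.
> 3. Measure $O^\top PO$ for an orthonormal basis $O$ of the range of $[F,Y]$, and diagonalize $P_0$. Let $HF_*$ hold orthonormal eigenvectors for its $BK$ largest positive eigenvalues, or for all of them if there are fewer. Let $\Pi_*$ project onto their span.
> 4. Measure $PF_*$.
> 5. Measure $O'^\top PO'$ for an orthonormal basis $O'$ of the range of $[F,Y,PF_*]$, and diagonalize
> $$\tilde P:=P-\Pi_*^\perp(P-P_0)\Pi_*^\perp .$$

Lemma 2 explains how the agents carry out the two diagonalizations.

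## B Auxiliary Theorems

Besides the standard Weyl and Davis–Kahan perturbation bounds, we use the following facts.

**(F1)** Let $H$ be $N\times N$, let $G$ be a standard Gaussian $N\times k$ matrix with $k$ even and $4\le k\le N$, and let $\Pi$ project onto the range of $HG$. Then $\mathbb E\|\Pi^\perp H\|\le C\|H\|_F/\sqrt k$. This follows from Halko et al. (2011, Theorem 10.6) with target rank $k/2$.

**(F2)** If $S$ is $s\times N$ with i.i.d. $\mathcal N(0,1/s)$ entries and $X$ is fixed, then (Koltchinskii & Lounici, 2017)
$$\mathbb E\|X^\top(S^\top S-I)X\|\le C\big(\|X\|\|X\|_F/\sqrt s+\|X\|_F^2/s\big).$$

**(F3)** Let $0<\eta<1$. The squared projection of a uniform unit vector of $\mathbb R^p$ on a fixed $m$-dimensional subspace is at most $(1-\eta)m/p$ with probability at most $e^{-\eta^2m/4}$ (Dasgupta & Gupta, 2003). For a standard Gaussian $g\in\mathbb R^m$ and any fixed $u$, we have $\Pr(\|u+g\|^2\le(1-\eta)m)\le e^{-\eta^2m/4}$ (Anderson, 1955; Laurent & Massart, 2000).

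**(F4)** If $d+k<n$, a $d\times k$ corner of a Haar orthogonal $n\times n$ matrix has density $c_{n,d,k}\det(I-X^\top X)^{(n-d-k-1)/2}$ on $\{\|X\|<1\}$ (Diaconis et al., 1992). Here
$$c_{n,d,k}=\pi^{-dk/2}\prod_{i=1}^k\frac{\Gamma((n-i+1)/2)}{\Gamma((n-d-i+1)/2)}\le\Big(\frac n{2\pi}\Big)^{dk/2},$$
where the inequality uses $(\ln\Gamma)'(x)\le\ln x$.

Lemmas 1–3 assume the hypotheses of Theorem 2. Note that $\delta\ge K/N$, $\operatorname{tr}P=2K$ and $\|P\|\le3/2$.

**Lemma 1.** *With probability at least $0.9$, every symmetric $P'$ with $\|P'-P\|\le N^{-C}$ satisfies $\|P'-P_0'\|\le\Delta$, where $P_0'$ is defined by (1) with $P'$ in place of $P$.*

*Proof.* Put $D_j=\Pi_{j-1}^\perp(P-\hat P_j)\Pi_{j-1}^\perp$. The projections are nested, so telescoping gives
$$P-P_0=\Pi_J^\perp P\Pi_J^\perp+\sum_{j=1}^J\big(D_j-\Pi_j^\perp D_j\Pi_j^\perp\big).$$
By (F1), $\mathbb E\|\Pi_J^\perp H\|\le C\sqrt\delta$ and $\mathbb E\|\Pi_{j-1}^\perp H\|\le C\sqrt{K/d_j}$. The latter bound is immediate for $j=1$. Applying (F2) to $X=H\Pi_{j-1}^\perp$, conditionally on $\Omega$, gives
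$$\sum_j\mathbb E\|D_j\|\le C\sum_j\Big(\frac K{\sqrt{d_js_j}}+\frac K{s_j}\Big)\le C\Big(J^{3/2}\delta+\frac{KJd_J}W\Big)\le CJ^{3/2}\delta .$$
Also $\mathbb E\|S_j\|_F^2=N$. For large $C_1$, Markov's inequality shows that with probability at least $0.9$ we have both $\|P-P_0\|\le\Delta/2$ and $\sum_j\|S_j\|_F^2\le100JN$.

Fix such an outcome. On the ball $\|P'-P\|\le1/(2N)$, the spectra of $P'$ and $\Omega_j^\top P'\Omega_j$ lie in $[1/(2N),2]$. Hence $H'=P'^{1/2}$ and $(\Omega_j^\top P'\Omega_j)^{-1}$ have norms and Lipschitz constants $N^{O(1)}$ there. The same holds for
$$\Pi_j'=H'\Omega_j(\Omega_j^\top P'\Omega_j)^{-1}\Omega_j^\top H'$$
and therefore for $P_0'$. Since $\Delta\ge1/N$, the claim follows. ∎

In the next two lemmas, $P$ is any positive definite matrix satisfying
$$\lambda_K(P)\ge\beta,\quad\lambda_{K+1}(P)\le\alpha+\Delta,\quad\lambda_{BK+1}(P)\le a+\Delta,\quad\|P-P_0\|\le\Delta,\tag{2}$$
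and measurements of $P$ are exact.

**Lemma 2.** *Algorithm 2 can be carried out in five rounds of at most $W$ numbers each. The error $E=P-\tilde P$ satisfies $\|E\|\le\Delta$ and $\|\tilde PE\|\le\zeta:=(a+4\Delta)\Delta$.*

*Proof.* The measurements fit because $\sum_js_jd_j\le W$, the matrix $PF_*$ has at most $BNK$ entries, and $2d_J+BK\le\sqrt W$.

Consider a symmetric matrix $HO\Sigma O^\top H$, where $O$ has orthonormal columns and $O$, $\Sigma$ and $O^\top PO$ are known. The columns of $HO(O^\top PO)^{-1/2}$ are orthonormal, and the matrix is known in this basis. The agents can therefore find its nonzero eigenpairs in the form $(\mu,Hf)$. We check that $P_0$ and $\tilde P$ are of this type.

Put $Q_j=HF_j$. Then $\Pi_{j-1}^\perp=\Pi_j^\perp+Q_jQ_j^\top$ and $\hat P_jQ_j=HY_j$. The $j$th term of (1) equals
$$(\Pi_j^\perp HY_j)Q_j^\top+Q_j(\Pi_j^\perp HY_j)^\top+Q_j(F_j^\top PY_j)Q_j^\top ,$$
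where $\Pi_j^\perp HY_j=H(Y_j-F_{\le j}F_{\le j}^\top PY_j)$. All coefficients are known after round 3.

With $Q_*=HF_*$ we have
$$\tilde P=H(PF_*)Q_*^\top+Q_*(PF_*)^\top H-Q_*(PF_*)^\top(PF_*)Q_*^\top+\Pi_*^\perp P_0\Pi_*^\perp .$$
The last term is the sum over the remaining eigenpairs of $P_0$. So $\tilde P$ has the required form with the basis $O'$.

By (2), $P_0\succeq-\Delta I$ and $\lambda_{BK+1}(P_0)\le a+2\Delta$. Thus $\|P_0\Pi_*^\perp\|\le a+2\Delta$ and $\|P\Pi_*^\perp\|\le a+3\Delta$. Since $E=\Pi_*^\perp(P-P_0)\Pi_*^\perp$, we obtain $\|E\|\le\Delta$ and $\|\tilde PE\|\le\|PE\|+\|E\|^2\le\zeta$. ∎

**Lemma 3.** *In Algorithm 1, the column span of $PA_i$ is within error $\theta^{i+1}$ of the leading $K$-dimensional eigenspace of $P$.*

*Proof.* Put $g=\beta-\alpha$, $\tilde V=HA_0$, $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_K)$ and $\Pi=I-\tilde V\tilde V^\top$. By Weyl's inequality, $\mu_K\ge\beta-\Delta\ge\beta':=0.99\beta$, and the remaining eigenvalues of $\tilde P$ are at most $\alpha+2\Delta$.

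On $N\times K$ matrices with $\tilde V^\top Z=0$, define $\mathcal LZ=Z\Lambda-\tilde PZ$. Its inverse is $Z\mapsto\int_0^\infty e^{u\tilde P}Ze^{-u\Lambda}du$, which has norm at most $1/g'$ with $g':=0.97g$. Moreover,
$$\mathcal L^{-1}Z=Z\Lambda^{-1}+\mathcal L^{-1}(\tilde PZ)\Lambda^{-1}.\tag{3}$$

For $X=\tilde V+Z$, consider the residual $R(Z):=PX-X\tilde V^\top PX$. Substituting $P=\tilde P+E$ gives
$$R(Z)=-\mathcal LZ+\Pi EZ+\mathcal S(Z),\qquad\mathcal S(Z):=\Pi E\tilde V-Z\tilde V^\top E(\tilde V+Z).$$
Define
$$\Psi(Z):=Z+\mathcal L^{-1}R(Z)+\Pi E\,R(Z)\Lambda^{-2}.$$

Algorithm 1 iterates $\Psi$ from $Z_0=0$. Indeed, if $HA_i=\tilde V+Z_i$, then $HA_i'=R(Z_i)$. The coordinate of its column $Hy$ along $Hf_l$ is $f_l^\top Py$, and
$$\frac1{\mu_k-\mu_l}-\frac1{\mu_k}-\frac{\mu_l}{\mu_k^2}=\frac{\mu_l^2}{\mu_k^2(\mu_k-\mu_l)} .$$
Multiplying step 3 by $H$ therefore gives $HA_{i+1}=\tilde V+\Psi(Z_i)$.

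Now apply (3) to $\Pi EZ$. The two terms $\pm\Pi EZ\Lambda^{-1}$ in $\Psi$ cancel, leaving
$$\Psi(Z)=\mathcal L^{-1}\mathcal S(Z)+\mathcal L^{-1}(\Pi\tilde PEZ)\Lambda^{-1}+\Pi E\big(\tilde PZ+\Pi EZ+\mathcal S(Z)\big)\Lambda^{-2}.$$
We have $\|E\|^2\le\zeta$ and $\|\tilde V^\top E\|=\|\Lambda^{-1}\tilde V^\top\tilde PE\|\le\zeta/\beta'$. On the ball $\|Z\|\le1$, both the norm and the Lipschitz constant of $\mathcal S$ are thus at most $3\zeta/\beta'$. Those of $\Psi$ are at most
$$\frac{4\zeta}{\beta'g'}+\frac{2\zeta+3\zeta\Delta/\beta'}{\beta'^2}\le\frac{7\zeta}{\beta g}=\theta\le0.07 .$$

By Davis–Kahan, the span of $\tilde V$ has error at most $\Delta/(g-2\Delta)\le1/98$. So the leading eigenspace of $P$ is the span of $\tilde V+Z_*$ for some $Z_*$ in the ball. Then $R(Z_*)=0$, so $\Psi(Z_*)=Z_*$ and $\|Z_*\|\le\theta$. It follows that $\|Z_i-Z_*\|\le\theta^{i+1}$.

All singular values of $\tilde V+Z_i$ are at least one, so its span has error at most $\theta^{i+1}$. Finally, $PA_i=H(\tilde V+Z_i)$, and multiplication by $H$ cannot increase the largest angle to its own leading eigenspace. ∎

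For Lemmas 4–6, put $L=2t$, $\eta=1/(2L)$ and $\kappa=\eta^2/100$. Let $d$ and $n$ be such that $\kappa d$ and $\kappa n$ are integers and
$$64L^2\ln(20L)\le d\le\kappa n.\tag{4}$$
Put $\sigma=\sqrt{d/n}$. Let $(n_j,\sigma_j)=(n,1)$ for odd $j$ and $(n_j,\sigma_j)=(d,\sigma)$ for even $j$.

Let $G_j\in\mathbb R^{n_j\times n_{j-1}}$, $1\le j\le L$, be independent. For odd $j$, $G_j$ is uniform on $\mathrm{St}(n,d)$. For even $j$, $G_j^\top$ is uniform on $\mathrm{St}(n,d)$. Fix a unit vector $x_0\in\mathbb R^d$ and set $x_j=G_jx_{j-1}$.

**Lemma 4.** *Let $k\le\kappa n_{j-1}$. Fix $y_1,\dots,y_k\in\mathbb R^{n_{j-1}}$, each at distance at least $h>0$ from the span of its predecessors. Fix subspaces $\mathcal V_1,\dots,\mathcal V_k\subset\mathbb R^{n_j}$ of dimension at most $\kappa n_j$. Then*
$$\Pr\big(\operatorname{dist}(G_jy_i,\mathcal V_i)<(1-\eta)\sigma_jh\text{ for all }i\big)\le e^{-\eta^2kn_j/8}.$$

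*Proof.* Apply Gram–Schmidt to obtain $u_1,\dots,u_k$, and put $g_i=G_ju_i$. Then $G_jy_i$ is a combination of $g_1,\dots,g_i$ in which $g_i$ has coefficient at least $h$.

Suppose $j$ is odd. Given $g_1,\dots,g_{i-1}$, the vector $g_i$ is uniform on the unit sphere of their orthogonal complement. That complement contains
$$\mathcal W=\big(\mathcal V_i+\operatorname{span}(g_1,\dots,g_{i-1})\big)^\perp,$$
which has dimension at least $(1-2\kappa)n$. The $i$th event forces the squared projection of $g_i$ on $\mathcal W$ to be less than $(1-\eta)^2\le(1-\eta)(1-2\kappa)$. By (F3), its conditional probability is at most $e^{-\eta^2n/8}$. Multiplying over $i$ proves this case.

Suppose $j$ is even. Then $X=[g_1,\dots,g_k]$ is distributed as in (F4). Put $n'=n-d-k-1\ge(1-3\kappa)n$. Since $\det(I-X^\top X)\le e^{-\|X\|_F^2}$, the density of $X$ is at most $(n/n')^{dk/2}\le e^{2\kappa dk}$ times that of a matrix with i.i.d. $\mathcal N(0,1/n')$ entries.

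For that Gaussian matrix, condition on the first $i-1$ columns and project onto $\mathcal V_i^\perp$, whose dimension is $m\ge(1-\kappa)d$. Since $(1-\eta)^2dn'/n\le(1-\eta)m$, (F3) bounds the conditional probability of the $i$th event by $e^{-\eta^2m/4}$. The probability in the lemma is therefore at most
$$\exp\big(2\kappa dk-\eta^2(1-\kappa)dk/4\big)\le e^{-\eta^2dk/8}.\qquad∎$$

**Lemma 5.** *Alice holds the $G_j$ with odd $j$, and Bob holds those with even $j$. They run a deterministic protocol with $L-1$ rounds of simultaneous fixed-length messages, totaling at most $\eta^2\kappa nd/32$ bits. If $\mathcal V\subset\mathbb R^d$ is a subspace of dimension at most $\kappa d$ determined by the transcript, then*
$$\Pr\big(\operatorname{dist}(x_L,\mathcal V)<\sigma^t/2\big)\le1/10 .$$

*Proof.* Put $\gamma=1/(20L)$ and $h_j=(1-\eta)^j\sigma_1\cdots\sigma_j$. By (4), $e^{-\eta^2d/16}\le\gamma$. Let $\mathcal F_j$ consist of $x_1,\dots,x_{j-1}$ and the messages of the first $j-1$ rounds. Define
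$$\pi_j:=\sup_{\dim\mathcal V\le\kappa n_j}\Pr\big(\operatorname{dist}(x_j,\mathcal V)<h_j\mid\mathcal F_j\big).$$
The probability is lower semicontinuous in $\mathcal V$. The supremum may thus be taken over a countable dense family, and near-maximizers can be chosen measurably.

Lemma 4 with $k=1$ gives $\pi_1\le\gamma$. We show that $\mathbb E\pi_{j+1}\le\mathbb E\pi_j+2\gamma$. This suffices because $h_L\ge\sigma^t/2$.

Say Alice holds $G_j$; the other case is identical. Let $\mathcal G$ consist of $\mathcal F_j$ and Bob's message in round $j$. The items of $\mathcal G$ can be revealed one at a time, each being a function of one party's input and the earlier items. Hence the two inputs are conditionally independent given $\mathcal F_j$, and also given $\mathcal G$. In particular, $x_j$ has the same conditional law under both.

Let $\mathcal V$ be any $\mathcal F_{j+1}$-measurable subspace of dimension at most $\kappa n_{j+1}$. The pair $(x_j,\mathcal V)$ is a function of $\mathcal G$ and Alice's input, so it is independent of $G_{j+1}$ given $\mathcal G$. For a fixed matrix $G$, put
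$$\varphi(G):=\Pr\big(\operatorname{dist}(Gx_j,\mathcal V)<h_{j+1}\mid\mathcal G\big).$$
Then $\Pr(\operatorname{dist}(x_{j+1},\mathcal V)<h_{j+1})=\mathbb E\varphi(G_{j+1})$. Call $G$ *exceptional* if $\varphi(G)>\pi_j+\gamma$.

Fix the value of $\mathcal G$, and draw $k=\kappa n_j$ independent copies $(y_i,\mathcal V_i)$ from the conditional law of $(x_j,\mathcal V)$. Consider the event that, for all $i$,
$$\operatorname{dist}\big(y_i,\operatorname{span}(y_1,\dots,y_{i-1})\big)\ge h_j\quad\text{and}\quad\operatorname{dist}(Gy_i,\mathcal V_i)<h_{j+1}.$$
Given the earlier copies, the first condition fails with probability at most $\pi_j$. So for exceptional $G$ the event has probability at least $\gamma^k$. For an independent uniform $G$, Lemma 4 bounds its probability by $e^{-\eta^2kn_{j+1}/8}$. The exceptional set thus has uniform measure at most
$$\gamma^{-k}e^{-\eta^2kn_{j+1}/8}\le e^{-\eta^2kn_{j+1}/16}=e^{-\eta^2\kappa nd/16}.$$

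This set is determined by a partial transcript and by $x_1,\dots,x_{j-1}$. Those vectors are independent of $G_{j+1}$. Conditioning on them and taking a union bound over all partial transcripts, we find that $G_{j+1}$ is exceptional with probability at most $e^{-\eta^2\kappa nd/32}\le\gamma$.

Hence $\mathbb E\varphi(G_{j+1})\le\mathbb E\pi_j+2\gamma$. Taking $\mathcal V$ to be a near-maximizer for $\pi_{j+1}$ completes the induction. ∎

The last block of the eigenvector in our hard instance is not exactly a multiple of $x_L$, because each link also acts backward along the chain. The next lemma controls this effect. Put $T_j=I_d$ for odd $j$ and $T_j=G_jG_{j-1}$ for even $j$. For complex $z$, define
$$R_L=I,\qquad R_j=\big(I-zT_{j+1}^\top R_{j+1}T_{j+1}\big)^{-1},\qquad\Phi(z)=R_LT_L\cdots R_1T_1.\tag{5}$$

**Lemma 6.** *With probability at least $0.9$, $\|\Phi(z)x_0-x_L\|\le\sigma^t/4$ simultaneously for all $|z|\le1/(600L)$.*

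*Proof.* Since $\|T_j\|\le1$, backward induction shows that $R_j$ is holomorphic on $|z|<1/6$, with $\|R_j-I\|\le3|z|$. Also $\Phi(0)x_0=x_L$.

Fix $z$ with $|z|=1/(300L)$ and put $\tau=1/(100L)$. Let $\Phi_j=R_LT_L\cdots R_jT_j$ and $\Phi_j^0=T_L\cdots T_j$, both equal to $I$ for $j=L+1$. Write $\|X\|_\circ=(\mathbb E\|X\|_F^2/d)^{1/2}$.

We have $\mathbb E\,T_jT_j^\top=\sigma_j^2I$, and $T_j$ is independent of $(\Phi_{j+1},\Phi^0_{j+1},R_j)$. Therefore
$$\|\Phi_j\|_\circ\le(1+\tau)\sigma_j\|\Phi_{j+1}\|_\circ,\qquad\|\Phi_j-\Phi_j^0\|_\circ\le\sigma_j\big(\|\Phi_{j+1}-\Phi_{j+1}^0\|_\circ+\tau\|\Phi_{j+1}\|_\circ\big).$$
Iterating gives $\|\Phi(z)-\Phi(0)\|_\circ\le((1+\tau)^L-1)\sigma^t\le0.011\sigma^t$.

Replacing $G_1$ by $G_1O$ for an orthogonal $O$ preserves its law and multiplies $\Phi(z)-\Phi(0)$ on the right by $O$. Hence
$$\mathbb E\|\Phi(z)x_0-x_L\|^2=\|\Phi(z)-\Phi(0)\|_\circ^2 .$$
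By Cauchy's integral formula, the supremum of $\|\Phi(z)x_0-x_L\|$ over $|z|\le1/(600L)$ is at most twice its average over the circle $|z|=1/(300L)$. The supremum thus has expectation at most $0.022\sigma^t$, and Markov's inequality finishes the proof. ∎

### B.1 Proof of Theorem 2

We arrange the rounding so that the actual execution is an exact execution on a nearby matrix.

Each round requests at most $W$ inner products $\langle A,P\rangle$ with known symmetric matrices $A$. The agents apply Gram–Schmidt to these matrices in the Frobenius inner product, including all earlier requests, and discard the dependent ones. They measure the resulting orthonormal matrices and recover the requested values by linearity.

For such a matrix $A$, we have $|\langle A,U_mU_m^\top\rangle|\le\sqrt K$. Each agent rounds this number to a multiple of $\nu=\varepsilon N^{-C'}$, where $C'$ is a large absolute constant. The word length $w\ge C_1\log(NM/\varepsilon)$ prevents overflow, and each average has error at most $\nu$.

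The entire execution uses at most $N^2$ orthonormal matrices. Add each of them to $P$, multiplied by its measurement error. This gives a symmetric $P'$ with $\|P'-P\|\le N\nu$ for which every answer received is exact.

On the event of Lemma 1, $P'$ is positive definite and satisfies (2). For the eigenvalue conditions, use $N\nu\le K/(2N)$, $2K/N\le\Delta$ and $\lambda_{BK+1}(\bar P)\le a$. By Lemmas 2 and 3, the output after $6+2i$ rounds is within $\theta^{i+1}$ of the leading eigenspace of $P'$. By Davis–Kahan and $\beta-\alpha\ge1/N$, that space is within $2N\nu/(\beta-\alpha)\le\varepsilon$ of the IAM. Take $i=\lfloor r/2\rfloor-3$. ∎

### B.2 Proof of Theorem 3

*Parameters.* Let $C_2$ be a large multiple of $40$. Put $\bar a=\max\{a,\delta\}$, and note that $\bar a\le1/B$. Set
$$d=\xi^6K\lceil1/\bar a\rceil,\qquad n=\xi^2\big\lceil\max\{d,\xi^3W/d\}\big\rceil,\qquad\rho=\frac{\lfloor Ma/\xi^7\rfloor}M,\qquad b=\frac{\lceil\beta M\rceil}M .$$
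Then $\kappa d$ and $\kappa n$ are integers, (4) holds, $K\le\kappa d$, and $nd\ge\xi^5W$.

We have $\xi^5W/d\le BN\bar a/\xi\le N/\xi$ and $\xi^2d\le2\xi^8\sqrt W\le N/\xi$, so $n\le2N/\xi$. Using $W=K^2/\delta^2$, we also obtain
$$\sigma^2\ge\frac12\min\Big\{\frac1{\xi^2},\frac{d^2}{\xi^5W}\Big\}\ge\frac{\delta^2}{2\xi^2\bar a^2},\qquad\frac a{2\xi^7}\le\rho\le\frac a{\xi^7}.\tag{6}$$

*The instance.* Choose disjoint coordinate blocks $\mathcal E_0,\dots,\mathcal E_L$ of dimensions $n_0,\dots,n_L$, and $K-1$ further coordinates. Together they occupy at most $(L+2)n\le N/2$ coordinates. Let $e$ be $x_0$ placed in $\mathcal E_0$. Define maps $\mathsf A_j:\mathbb R^d\to\mathcal E_{j-1}\oplus\mathcal E_j$ by
$$\mathsf A_jy=(y,G_jy)\quad(j\text{ odd}),\qquad\mathsf A_jy=(G_j^\top y,y)\quad(j\text{ even}).$$
We assign subspaces to three groups of agents.

- **Links.** Split the range of each $\mathsf A_j$ into $d/K$ orthogonal $K$-dimensional subspaces, using consecutive columns. Give each subspace to $\rho M$ agents. This uses a fraction $L\rho d/K\le2L/\xi\le1/(4w)$ of the agents.
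- **Center.** Give the span of $e$ and the $K-1$ further coordinates to $bM$ agents. There are enough agents because $b\le1-1/(2w)$.
- **Filler.** Spread the remaining agents as evenly as possible over $\lfloor N/(2K)\rfloor$ disjoint $K$-dimensional coordinate subspaces in the unused coordinates. The resulting eigenvalues are at most $3K/N+1/M\le\alpha$.

The links contribute $\frac\rho2\sum_j\mathsf A_j\mathsf A_j^\top$ to $\bar P$. Links of equal parity have orthogonal ranges, so this matrix has norm at most $2\rho\le\alpha$. The center contributes $b$ times a projection of rank $K$. The input is therefore dual-banded for every choice of the $G_j$.

*The eigenvector.* Let $(\lambda,v)$ be the leading eigenpair of $\bar P$ on the invariant subspace $\bigoplus_j\mathcal E_j$, with $\|v\|=1$. Then $b\le\lambda\le b+2\rho\le2\beta$, so $v$ lies in the IAM. Since $\lambda\le b(e^\top v)^2+2\rho$ and $\rho/b\le\xi^{-7}$, the number $\omega:=b(e^\top v)/\lambda$ satisfies $|\omega|\ge1/2$.

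Put $s=\rho/(2\lambda)$, $q=s/(1-2s)$ and $c_j=\mathsf A_j^\top v$. The eigenvalue equation reads
$$v=\omega e+s\sum_{j=1}^L\mathsf A_jc_j .$$
Multiply by $\mathsf A_j^\top$, using $\mathsf A_j^\top\mathsf A_j=2I$ and $\mathsf A_j^\top\mathsf A_{j-1}=T_j$. With $c_0:=(\omega/s)x_0$, we get
$$c_j=q\big(T_jc_{j-1}+T_{j+1}^\top c_{j+1}\big)\quad(1\le j<L),\qquad c_L=qT_Lc_{L-1}.$$
Here $q^2\le\xi^{-14}\le1/(600L)$. Back substitution gives $c_j=qR_jT_jc_{j-1}$, with $R_j$ from (5) evaluated at $z=q^2$. The component of $v$ in $\mathcal E_L$ is therefore
$$sc_L=\omega q^L\,\Phi(q^2)x_0.\tag{7}$$

*The reduction.* Consider a protocol with $r\le L-1$ rounds, and fix its randomness. Alice simulates the agents of the odd links, and Bob simulates all other agents. In each round they exchange their partial sums. In total they send at most
$$2LWw\le\xi W\le nd/\xi^4\le\eta^2\kappa nd/32$$
bits. A center agent has a fixed input, so its output is determined by the transcript. Let $\mathcal V$ be the projection of this output onto $\mathcal E_L$. It has dimension at most $K\le\kappa d$.

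Lemma 6 is uniform in $z$, so it applies to the random value $q^2$. Together with Lemma 5, it gives $\operatorname{dist}(\Phi(q^2)x_0,\mathcal V)\ge\sigma^t/4$ with probability at least $0.8$. On this event, (7) shows that $v$ is at distance at least $(q^2\sigma)^t/8$ from the output. The error of the output is at least this distance.

By (6) and $q\ge\rho/(4\beta)$,
$$q^2\sigma\ge\frac{a^2\delta}{128\,\xi^{15}\,\bar a\beta^2}=\frac{\theta_\star}{128\,\xi^{15}},$$
where we used $a\delta/\bar a=\min\{a,\delta\}=\min\{\alpha,\delta\}$. For $\xi>1024$, the error thus exceeds $(\theta_\star/\xi^{16})^t$ with probability at least $0.8$ over the input. This holds for every value of the protocol's randomness, so on some fixed input the protocol fails with probability at least $0.8$. ∎

### B.3 Proof of Theorem 1

*Rounds.* For large $N$ the hypotheses of Theorem 2 hold with $\varepsilon/2$ in place of $\varepsilon$. Since $a,\delta\le1/B$,
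$$\theta=O\big((\delta/B)\log^3N\big)=(B^3N/K)^{-1/2+o(1)} .$$
So $(4+o(1))\chi+O(1)$ rounds suffice.

The optimal $r$ is then $N^{o(1)}$, and so is $\xi$. Hence Theorem 3 applies for large $N$. We have $\theta_\star\ge\alpha^2\delta/B=\alpha^2(B^3N/K)^{-1/2}$, which gives
$$\varepsilon>(B^3N/K)^{-(1/2+o(1))(r/2+1)} .$$
Thus $r\ge(4-o(1))\chi-2$.

*Networks.* On a graph of radius $D$, take a spanning tree of depth $D$. Summing toward the root and broadcasting back implements one round in $2D$ steps. This gives the upper bound.

For the lower bound, join two hubs by a path of length $p=2D-2$, and attach the remaining agents to the hubs as leaves, as evenly as possible. This tree has radius $D$. Consider an algorithm with $T$ steps, where we may assume $T=N^{o(1)}$. Use the instance of Appendix B.2 with $r=\lceil T/p\rceil$ and with $pw$ in place of $w$. Place the odd links on leaves of Alice's hub and the even links on leaves of Bob's hub. All other agents have fixed inputs.

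Suppose that both parties know the states of the interior path agents, and that each knows the states of its own hub and leaves. During the next $p$ steps, the messages sent by one hub cannot depend on those sent by the other during the same steps. Each party can therefore compute the next $p$ messages that its hub sends along the path. They exchange these $pWw$ bits each in one simultaneous round, after which the same knowledge holds $p$ steps later.

So $r$ rounds simulate the algorithm, and the transcript determines the output of the middle agent of the path. The argument of Appendix B.2 applies to that output. Since $pw=N^{o(1)}$, we again obtain $r\ge(4-o(1))\chi-2$. Therefore
$$T\ge p(r-1)\ge(8-o(1))(D-1)\chi-O(D).\qquad∎$$
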